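\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}

\title{The rank needed by projected fixed-point iteration\\ for contractions in Schatten norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolesnikov and Oseledets showed that a Frobenius-norm contraction with a fixed point of rank $r$ can be iterated on matrices of rank $r$, from a close enough start, with no loss in the rate. We prove that this holds in no other Schatten norm, and we find the order of the working rank that is needed instead. As the contraction parameter $\delta$ tends to one, the order is $r(1-\delta)^{1-p}$ in the Schatten $p$-norm with $1<p<\infty$, $p\ne2$, and $r\ln\frac1{1-\delta}$ in the nuclear norm. With a large constant multiple of this rank, soft thresholding converges from any start. With a small multiple, every method that evaluates the map only at matrices of the working rank is slow on some nonlinear contraction: for fixed $p$ and $\delta$, it needs a number of evaluations exponential in $r$ to halve an arbitrarily small initial error. In the spectral norm this lower bound holds for every working rank, provided that $\delta>\sqrt3/2$ and the matrices are large enough. For $\delta<\sqrt3/2$ projector splitting has local rate at most $2\delta/\sqrt3$, and no such method has a better spectral-norm rate uniformly in the rank and the matrix size.
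\end{abstract}

\section{Introduction}

Many matrix equations have a solution of low rank. A common way to use this is to take a convergent iteration and to force every iterate back to low rank. One then wants to know how much of the original convergence survives.

Let $\|\cdot\|_p$ be the Schatten $p$-norm on $\R^{n\times n}$, that is, the $\ell_p$ norm of the singular values $\sigma_1\ge\sigma_2\ge\cdots$. The cases $p=1,2,\infty$ are the nuclear, Frobenius and spectral norms. Let $\M_s$ be the set of matrices of rank at most $s$. We study a map $\Phi$ with
\[
\|\Phi(Y)-\Phi(Y')\|_p\le\delta\|Y-Y'\|_p,\qquad 0<\delta<1,
\]
whose fixed point $X_*$ has rank $r$. We call $\Phi$ a \emph{$\delta$-contraction}. Kolesnikov and Oseledets \cite{KO} analysed the iteration
\begin{equation}\label{eq:ps}
Y_{k+1}=I\bigl(Y_k,\Phi(Y_k)-Y_k\bigr)\in\M_r,
\end{equation}
where $I(\cdot,\cdot)$ is the projector-splitting integrator \cite{LO}. They pose the problem for an unspecified matrix norm and prove their convergence theorem for $p=2$. It says that the error $\varepsilon_k=\|Y_k-X_*\|_p$ decays like $\delta^k$ once $\varepsilon_0$ is below a radius that depends only on $\delta$ and $\sigma_r(X_*)$.

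Other norms occur naturally. The map $X\mapsto C+\sum_jA_jXA_j^\top$ is a $\delta$-contraction in the nuclear norm if $\sum_jA_j^\top A_j\preceq\delta I$, and in the spectral norm if $\sum_jA_jA_j^\top\preceq\delta I$. In neither case does it have to contract the Frobenius norm. We ask whether the theorem of \cite{KO} extends to $p\ne2$, possibly with another retraction, a larger rank, or a different algorithm altogether.

\begin{definition}
A \emph{method of working rank $s\ge r$} starts at a given $Y_0\in\M_r$ and produces $Y_1,Y_2,\ldots\in\M_s$. The iterate $Y_{k+1}$ is an arbitrary measurable function of $\Phi(Y_0),\ldots,\Phi(Y_k)$ and of a random seed. The method may depend on $p,\delta,r,n$ and $Y_0$.
\end{definition}

There is no limit on memory or arithmetic. All retractions, random perturbations, restarts and rank adaptation up to $s$ are covered. Our main results are collected in Table~\ref{tab}.

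\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Norm & Sufficient working rank & Insufficient working rank\\
\midrule
$p=1$ & $s\ge4r\ln\frac{48}{1-\delta}$ & $r\le s\le\frac r6\bigl(\ln\frac1{1-\delta}-19\bigr)$\\[4pt]
$1<p<\infty$, $p\ne2$ & $s\ge C_p\,r(1-\delta)^{1-p}$ & $r\le s\le c_p\,r(1-\delta)^{1-p}$\\[4pt]
$p=\infty$, $\delta>\sqrt3/2$ & none & every $s\ge r$\\
\bottomrule
\end{tabular}
\caption{Working ranks that do not depend on the matrix size.}\label{tab}
\end{table}

``Sufficient'' means that soft thresholding of $\Phi(Y_k)$ gives $\varepsilon_{k+1}\le\sqrt\delta\,\varepsilon_k$ from \emph{every} start (Corollary~\ref{cor:upper}). ``Insufficient'' means that for every method there is a nonlinear $\delta$-contraction on which halving the error takes a number of steps exponential in $r$, for fixed $p$ and $\delta$ (Theorems~\ref{thm:p}, \ref{thm:nuc} and~\ref{thm:spec}). In these examples $n$ is at most a constant multiple of $s$, the nonzero singular values of $X_*$ are close to one, and $\varepsilon_0$ is \emph{as small as we like}. So for finite $p\ne2$, local convergence needs the same order of rank as global convergence. For $p=2$ it needs only $s=r$, by \cite{KO}.

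Two further results complete the picture. For $\delta<\sqrt3/2$ the iteration \eqref{eq:ps} converges locally in every Schatten norm with rate at most $2\delta/\sqrt3$ (Theorem~\ref{thm:ps}). In the spectral norm no method improves this rate uniformly in $r$ and $n$ (Theorem~\ref{thm:rate}). Also, the bounds for general methods say nothing when $r$ is small, but fixed truncation rules fail in the insufficient range for every $r\ge1$, even on affine maps (Corollary~\ref{cor:affine}).

The logarithm for $p=1$ has no counterpart for sparse vectors in $\ell_1$ (Remark~\ref{rem:l1}). It appears because one extra row and column can give the polar factor of a graded positive diagonal matrix any prescribed signs on its diagonal.

We write $\langle A,B\rangle=\tr A^\top B$ and $P^\perp=I-P$ for an orthogonal projector $P$. The positive constants $c_p,C_p$ depend only on $p$ and may change from line to line. We use two standard facts \cite{Bhatia}. Weyl's inequality gives $\sigma_{i+l}(A)\le\sigma_i(B)$ when $\rank(A-B)\le l$. The pinching inequality says that deleting the off-diagonal blocks of a matrix increases no Schatten norm.

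\section{Projector splitting in Schatten norms}

Let $V$ be an $n\times r$ matrix with orthonormal columns such that $Y_k=Y_kVV^\top$. Let $U$ be the orthogonal factor in a thin QR factorization of $\Phi(Y_k)V$. With $P=UU^\top$ and $Q=VV^\top$, one step of \eqref{eq:ps} is
\begin{equation}\label{eq:step}
Y_{k+1}=P\,\Phi(Y_k),\qquad\text{where}\quad P^\perp\Phi(Y_k)Q=0 .
\end{equation}
The analysis in \cite{KO} uses the fact that projection onto a tangent space does not increase the Frobenius norm. Its replacement is a known bound for Schur multipliers \cite{Livshits}. We include a proof.

\begin{lemma}\label{lem:schur}
For orthogonal projectors $P,Q$ and $1\le p\le\infty$ we have
$\|H-P^\perp HQ^\perp\|_p\le\frac2{\sqrt3}\|H\|_p$.
\end{lemma}
\begin{proof}
Comparing the four blocks of $H$ gives
\[
H-P^\perp HQ^\perp=\tfrac2{\sqrt3}\operatorname{Re}\Bigl[e^{-\mathrm i\pi/6}\bigl(P+e^{\mathrm i\pi/3}P^\perp\bigr)H\bigl(Q+e^{\mathrm i\pi/3}Q^\perp\bigr)\Bigr].
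\]
The factors around $H$ are unitary, and the entrywise real part does not increase the norm.
\end{proof}

\begin{theorem}\label{thm:ps}
Let $1\le p\le\infty$ and $t=\varepsilon_k/\sigma_r(X_*)<1$. Then the iteration \eqref{eq:ps} satisfies
\[
\varepsilon_{k+1}\le\Bigl(\frac2{\sqrt3}+\frac t{\sqrt{1-t^2}}\Bigr)\delta\,\varepsilon_k .
\]
In particular, for $\delta<\sqrt3/2$ it converges locally, with asymptotic rate at most $2\delta/\sqrt3$.
\end{theorem}
\begin{proof}
We follow \cite[Sections 3 and 4]{KO}. Put $H=\Phi(Y_k)-X_*$, so that $\|H\|_p\le\delta\varepsilon_k$. By \eqref{eq:step},
\[
Y_{k+1}-X_*=(H-P^\perp HQ^\perp)-P^\perp X_*Q^\perp .
\]
Lemma~\ref{lem:schur} bounds the first term. Let $X_*=U_*S_*V_*^\top$ be a compact singular value decomposition. From $X_*Q^\perp=(X_*-Y_k)Q^\perp$ we get $\|V_*^\top Q^\perp\|_\infty\le t$. Hence $\Psi=V_*^\top V$ satisfies $\|\Psi^{-1}\|_\infty\le(1-t^2)^{-1/2}$. The second relation in \eqref{eq:step} reads $P^\perp U_*S_*\Psi=-P^\perp HV$. Therefore
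\[
P^\perp X_*Q^\perp=-P^\perp HV\Psi^{-1}V_*^\top Q^\perp,
\]
and this matrix has norm at most $t(1-t^2)^{-1/2}\|H\|_p$.
\end{proof}

\section{Estimate for perturbations of low rank}

For $A=\sum_i\sigma_iu_iv_i^\top$ and a function $\phi$ with $\phi(0)=0$, put $\phi(A)=\sum_i\phi(\sigma_i)u_iv_i^\top$. For $1<p<\infty$ let $J(A)$ correspond to $\phi(x)=x^{p-1}$. The gradient of $\|A\|_p^p$ is $pJ(A)$. For $\tau>0$ let $J_\tau(A)$ correspond to $\phi(x)=x/\sqrt{x^2+\tau^2}$. It is the gradient of the smoothed nuclear norm
\[
F_\tau(A)=\tr\,(A^\top A+\tau^2I)^{1/2}.
\]
A low-rank change of $A$ may change these gradients by a matrix of full rank. Still, the nuclear norm of the change has a bound that is free of $n$.

\begin{lemma}\label{lem:pert}
Let $\rank(A-B)\le2r$, and let $\sigma_i(B)\le\sigma_i(A)$ for all $i$. Let $d>0$.
\begin{enumerate}
\item[(a)] If $1<p<\infty$ and $\|A\|_p\le d$, then $\|J(A)-J(B)\|_1\le C_p\,r^{1/p}d^{\,p-1}$.
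\item[(b)] If $\|A\|_1\le d$, then $\|J_\tau(A)-J_\tau(B)\|_1\le4r\bigl(1+\ln(1+\frac d{r\tau})\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an integer $j\ge0$ put $\phi_j(x)=x^{2j+1}/(1+x^2)^{j+1}$. Then
\[
\phi_j(A)=AR_A(I-R_A)^j,\qquad R_A=(I+A^\top A)^{-1}.
\]
The matrix $A^\top A-B^\top B$ has rank at most $4r$, and so does $R_A-R_B$. Replacing the factors one at a time shows that $\phi_j(A)-\phi_j(B)$ has rank at most $l=(4j+6)r$. Its nuclear norm is therefore the sum of its $l$ largest singular values, and this sum obeys the triangle inequality. For $x\ge0$ the function $\phi_j$ lies below the nondecreasing function $\min\{\frac12,x^{2j+1}\}$. Applying all this to $A/w$ and $B/w$ gives
\begin{equation}\label{eq:rat}
\|\phi_j(A/w)-\phi_j(B/w)\|_1\le2\sum_{i\le l}\min\Bigl\{\frac12,\Bigl(\frac{\sigma_i(A)}w\Bigr)^{2j+1}\Bigr\},\qquad w>0 .
\end{equation}

(a) Take the least $j$ with $2j+2>p$. By scaling, $\int_0^\infty\phi_j(x/w)w^{p-2}\,dw$ is a finite positive multiple of $x^{p-1}$. The same holds with $\min\{\frac12,(x/w)^{2j+1}\}$ in place of $\phi_j(x/w)$. Integrating \eqref{eq:rat} against $w^{p-2}\,dw$ and using H\"older's inequality, we obtain
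\[
\|J(A)-J(B)\|_1\le C_p\sum_{i\le l}\sigma_i(A)^{p-1}\le C_p\,l^{1/p}d^{\,p-1}.
\]

(b) With $w=\sqrt{\tau^2+t^2}$ we have $x/\sqrt{x^2+\tau^2}=\frac2\pi\int_0^\infty\phi_0(x/w)\,w^{-1}dt$. For $j=0$ the right side of \eqref{eq:rat} is at most $\min\{6r,2d/w\}$. Splitting the integral at $T=d/(3r)$ gives
\[
\|J_\tau(A)-J_\tau(B)\|_1\le\frac2\pi\Bigl(6r\operatorname{arsinh}\frac T\tau+\frac{2d}T\Bigr)
=\frac{12r}\pi\Bigl(1+\operatorname{arsinh}\frac d{3r\tau}\Bigr).
\]
It remains to use $\operatorname{arsinh}x\le\ln(1+2x)$.
\end{proof}

\section{Error estimate for soft thresholding}

Let $Z=\sum_iz_iu_iv_i^\top$ be a singular value decomposition with $z_1\ge z_2\ge\cdots$, and put $z_i=0$ for $i>n$. Soft thresholding to rank $s$ is the map
\[
\mathcal S_s(Z)=\sum_{i\le s}(z_i-z_{s+1})\,u_iv_i^\top\in\M_s .
\]

\begin{theorem}\label{thm:soft}
Let $1\le p<\infty$ and $s\ge r$. For every $Z$ and every $X\in\M_r$,
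\[
(1-\eta)\,\|\mathcal S_s(Z)-X\|_p\le\|Z-X\|_p,\qquad
\eta=\begin{cases}C_p\,(r/s)^{1/(p-1)},&1<p<\infty,\\[2pt] 24\,e^{-s/(4r)},&p=1.\end{cases}
\]
\end{theorem}
\begin{proof}
Put $\tau=z_{s+1}$, $\rho=s/r$, $d_0=\|Z-X\|_p$ and $d=\|\mathcal S_s(Z)-X\|_p$. We may assume that $d>d_0$, and hence that $\tau>0$. Let $E=Z-\mathcal S_s(Z)$, so that $\|E\|_\infty=\tau$. For $0\le\theta\le1$ the matrix $Z-\theta E$ has the ordered singular values $z_i(\theta)=z_i-\theta\min\{z_i,\tau\}$. Define
\[
A_\theta=Z-\theta E-X,\qquad B_\theta=\sum_{i>r}z_i(\theta)\,u_iv_i^\top .
\]
Then $\rank(A_\theta-B_\theta)\le2r$. Weyl's inequality gives $\sigma_i(B_\theta)=z_{i+r}(\theta)\le\sigma_i(A_\theta)$, and convexity gives $\|A_\theta\|_p\le d$. So Lemma~\ref{lem:pert} applies to $A_\theta$ and $B_\theta$. Since $z^p-(z-\tau)^p\ge\tau^p$ for $z\ge\tau$, we also have
\begin{equation}\label{eq:gain}
\|B_0\|_p^p-\|B_1\|_p^p\ge(s-r)\tau^p .
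\end{equation}

Let $p>1$. The derivative of $\|A_\theta\|_p^p-\|B_\theta\|_p^p$ is $-p\langle J(A_\theta)-J(B_\theta),E\rangle$. Lemma~\ref{lem:pert}(a) and \eqref{eq:gain} give
\[
d^p-d_0^p\le C\tau r^{1/p}d^{\,p-1}-(s-r)\tau^p,
\]
where $C$ depends only on $p$. Let $\rho\ge2$ and $x=r^{1/p}\tau/d$. Then
\[
1-\frac{d_0}d\le1-\Bigl(\frac{d_0}d\Bigr)^p\le Cx-(\rho-1)x^p\le C\Bigl(\frac C{\rho-1}\Bigr)^{1/(p-1)} .
\]
This is the claim. For $\rho<2$ the claim is trivial if $C_p\ge2^{1/(p-1)}$.

Let $p=1$. We may assume that $\rho\ge7$, since otherwise $\eta>1$. The function $g(x)=\sqrt{x^2+\tau^2}-x$ decreases on $[0,\infty)$ and takes values in $[0,\tau]$. Together with $\sigma_{i+2r}(A_\theta)\le\sigma_i(B_\theta)\le\sigma_i(A_\theta)$ this gives
\[
0\le\sum_{i=1}^n\bigl[g(\sigma_i(B_\theta))-g(\sigma_i(A_\theta))\bigr]\le2r\tau .
\]
Hence $f(\theta)=F_\tau(A_\theta)-F_\tau(B_\theta)$ satisfies
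\[
f(\theta)\le\|A_\theta\|_1-\|B_\theta\|_1\le f(\theta)+2r\tau .
\]
Moreover, $f'(\theta)=-\langle J_\tau(A_\theta)-J_\tau(B_\theta),E\rangle$. By \eqref{eq:gain} and Lemma~\ref{lem:pert}(b),
\[
d-d_0\le-(s-r)\tau+2r\tau+4r\tau\Bigl(1+\ln\Bigl(1+\frac d{r\tau}\Bigr)\Bigr).
\]
Put $x=r\tau/d$ and $\lambda=(\rho-7)/4\ge0$. Using $\ln y\le y-1$ we conclude that
\[
1-\frac{d_0}d\le4x\ln\bigl((1+1/x)e^{-\lambda}\bigr)\le4e^{-\lambda}\le24e^{-\rho/4}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:upper}
Let $s\ge C_p\,r(1-\delta)^{1-p}$ if $1<p<\infty$, and $s\ge4r\ln\frac{48}{1-\delta}$ if $p=1$. Then the iteration $Y_{k+1}=\mathcal S_s(\Phi(Y_k))$ satisfies $\varepsilon_{k+1}\le\sqrt\delta\,\varepsilon_k$ from every starting point.
\end{corollary}
\begin{proof}
The condition on $s$ gives $\eta\le(1-\delta)/2$, so $1-\eta\ge\sqrt\delta$. Apply Theorem~\ref{thm:soft} with $Z=\Phi(Y_k)$ and $X=X_*$.
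\end{proof}

\begin{remark}\label{rem:l1}
For vectors in $\ell_1$, soft thresholding to $2r$ entries never increases the distance to an $r$-sparse vector. On its support at most $r$ errors grow, each by at most $\tau$. Off its support at least $r$ errors drop by $\tau$. Corollary~\ref{cor:affine} shows that for matrices no truncation to a rank independent of $n$ has this property.
\end{remark}

\section{Counter-examples}

All the examples have the same layout. Let $n=r(m+1)$. Split the coordinates into $r$ blocks, and number those in each block by $0,1,\ldots,m$. For a matrix $y$ we write $y_{\alpha\alpha'}$ for its block $(\alpha,\alpha')$. The starting point is the projector
\[
Y_0=\bigoplus_{\alpha=1}^re_0e_0^\top,\qquad\text{and we put}\quad\Pi=I-Y_0 .
\]
The symbol $\Pi$ also stands for one block $\diag(0,1,\ldots,1)$ of this matrix. A \emph{direction} is a block-diagonal matrix $\xi=\bigoplus_\alpha\xi_\alpha$ with $\Pi\xi\Pi=0$. It is tangent to $\M_r$ at $Y_0$. For small $h>0$ it determines a matrix of rank $r$,
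\begin{equation}\label{eq:lift}
X(h,\xi)=\bigoplus_\alpha\frac{(e_0+h\xi_\alpha e_0)(e_0+h\xi_\alpha^\top e_0)^\top}{1+h\,e_0^\top\xi_\alpha e_0}=Y_0+h\xi+O(h^2).
\end{equation}
If $Y\in\M_s$, then $(Y-Y_0)/h$ belongs to the set
\[
\Y_s=\{y:\ \rank(\Pi y\Pi)\le s\},
\]
which does not depend on $h$.

\begin{definition}
The parameters $(p,\delta,r,s)$ are \emph{$q$-hard in size $n$} if the following holds for every method of working rank $s$, every $N\ge1$ and every $\varepsilon>0$. There is a $\delta$-contraction of $(\R^{n\times n},\|\cdot\|_p)$ with a fixed point of rank $r$ such that, from the start $Y_0$ above, $0<\varepsilon_0\le\varepsilon$ and
\[
\Prob\Bigl(\min_{k\le N}\varepsilon_k\le\tfrac12\varepsilon_0\Bigr)\le(N+2)\,q .
\]
\end{definition}

In that case halving the error with probability $\frac12$ takes at least $\frac1{2q}-2$ steps. The next lemma reduces hardness to geometry. We need a random direction that is closer to a fixed normal matrix $Z$ than to any given member of $\Y_s$. For $p=2$ this is impossible, since $0\in\Y_s$ and $\|Z-\xi\|_2\ge\|\xi\|_2$.

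\begin{lemma}\label{lem:hide}
Let $\xi$ be a random direction with finitely many values, all nonzero. Let $Z=\Pi Z\Pi\ne0$ and $\|Z\|_p\le b<\delta a$. Suppose that
\[
\Prob(\|Z-\xi\|_p>b)\le q,\qquad\Prob(\|y-\xi\|_p<a)\le q\quad\text{for every }y\in\Y_s .
\]
Then $(p,\delta,r,s)$ is $q$-hard in size $n$.
\end{lemma}
\begin{proof}
Fix $\zeta>0$ with $\delta(a-\zeta)\ge b+\zeta$. Put $X_*=X(h,\xi)$ and $Z_h=Y_0+hZ$. Choose $h$ so small that, for all values of $\xi$,
\[
\|X_*-Y_0-h\xi\|_p\le\zeta h,\qquad0<\|X_*-Y_0\|_p\le\varepsilon,\qquad X_*\ne Z_h .
\]
The map
\[
\Phi(Y)=X_*+\min\Bigl\{1,\frac{\delta\|Y-X_*\|_p}{\|Z_h-X_*\|_p}\Bigr\}(Z_h-X_*)
\]
is a $\delta$-contraction with fixed point $X_*$.

Run the method on the constant map $Y\mapsto Z_h$, and call the iterates $\widetilde Y_k=Y_0+hy_k$. The matrices $y_k\in\Y_s$ are independent of $\xi$. With probability at least $1-(N+2)q$ we therefore have $\|Z-\xi\|_p\le b$ and $\|y_k-\xi\|_p\ge a$ for $0\le k\le N$. On this event
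\[
\delta\|\widetilde Y_k-X_*\|_p\ge\delta(a-\zeta)h\ge(b+\zeta)h\ge\|Z_h-X_*\|_p,
\]
so $\Phi(\widetilde Y_k)=Z_h$. By induction, the run on $\Phi$ with the same seed has $Y_k=\widetilde Y_k$ for $k\le N$. On the same event $\|\xi\|_p\le2b$, and hence
\[
\varepsilon_0\le(2b+\zeta)h<2(a-\zeta)h\le2\varepsilon_k .
\]
The probability was taken over $\xi$ and the seed. So some fixed value of $\xi$ gives the same bound over the seed alone.
\end{proof}

\subsection{The case $1<p<\infty$}

We start from the matrix
\[
K=\begin{pmatrix}1&\sqrt2\\ \sqrt2&0\end{pmatrix}.
\]
Its eigenvalues are $2$ and $-1$, with eigenvectors $(\sqrt2,1)^\top$ and $(1,-\sqrt2)^\top$. Independently in each block, choose a uniform index $i\in\{1,\ldots,m\}$ and independent uniform signs $\omega,\omega'$. Put
\begin{equation}\label{eq:xi}
\xi_\alpha=\omega\omega'e_0e_0^\top+\sqrt2\,\bigl(\omega\,e_0e_i^\top+\omega'e_ie_0^\top\bigr).
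\end{equation}
This is the matrix $\diag(\omega,1)\,K\diag(\omega',1)$ placed on the coordinates $0$ and $i$.

\begin{theorem}\label{thm:p}
Let $1<p<\infty$, $p\ne2$ and $p'=p/(p-1)$. There are constants $c_p,C_p$ with the following property. If $s\ge r$ and
\[
1-\delta\le\eta:=c_p\,(r/s)^{1/(p-1)},
\]
then $(p,\delta,r,s)$ is $q$-hard in some size $n\le C_ps$, with $q=\exp(-r\eta^{\max\{2,p'\}})$.
\end{theorem}
\begin{proof}
Put $\kappa=\|K\|_p^p=2^p+1$. The lower right entry of $J(K)$ is
\[
g=\frac{2^{p-1}-2}3,
\]
and $g\ne0$ because $p\ne2$. The function $\psi(\theta)=\|K-\diag(0,\theta)\|_p^p$ has $\psi'(0)=-pg$. Since $p>1$, there is $\theta_p>0$ such that $\psi(\theta)\le\kappa-g\theta$ whenever $|\theta|\le\theta_p$ and $g\theta\ge0$. Define
\[
\beta=\frac g{m-1},\qquad\theta=\operatorname{sign}(g)\Bigl(\frac{|\beta|}2\Bigr)^{1/(p-1)},\qquad
\gamma=\frac{g\theta}2=(m-1)|\theta|^p=(m-1)\Bigl(\frac{|\beta|}2\Bigr)^{p'} .
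\]
Take $m=\lceil Cs/r\rceil+1$, where $C$ depends only on $p$ and is so large that
\begin{equation}\label{eq:mchoice}
|\theta|\le\theta_p,\qquad\gamma\le1,\qquad(p-1)s|\beta|^{p'}\le r\gamma/4 .
\end{equation}
The last condition says that $m-1\ge4(p-1)2^{p'}s/r$. Note that $\gamma=(|g|/2)^{p'}(m-1)^{-1/(p-1)}$ is at least a constant multiple of $(r/s)^{1/(p-1)}$.

\emph{Distance to $Z$.} Let $\xi$ be given by \eqref{eq:xi} and let $Z=\theta\Pi$. For every value of $\xi$,
\[
\|Z-\xi\|_p^p=r\bigl(\psi(\theta)+(m-1)|\theta|^p\bigr)\le r(\kappa-\gamma)=:b^p .
\]
Also $\|Z\|_p^p=rm|\theta|^p\le2r\gamma\le b^p$.

\emph{Distance to $y\in\Y_s$.} Let $P$ project onto the $2r$ coordinates that carry $\xi$. Pinching and convexity give
\[
\|\xi-y\|_p^p\ge\|\xi-PyP\|_p^p+\|P^\perp yP^\perp\|_p^p\ge r\kappa-p\langle J(\xi),y\rangle+\|P^\perp yP^\perp\|_p^p .
\]
The matrix $P^\perp yP^\perp$ is a compression of $\Pi y\Pi$, so it has at most $s$ nonzero singular values. Apply Young's inequality $\sigma^p\ge p|\beta|\sigma-(p-1)|\beta|^{p'}$ to each of them. Since the nuclear norm bounds the modulus of the trace,
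\[
\|P^\perp yP^\perp\|_p^p\ge p\beta\langle P^\perp,y\rangle-(p-1)s|\beta|^{p'} .
\]
By \eqref{eq:mchoice} we arrive at
\begin{equation}\label{eq:lin}
\|\xi-y\|_p^p\ge r(\kappa-\gamma/4)-p\langle\Gamma,y\rangle,\qquad\Gamma=J(\xi)-\beta P^\perp .
\end{equation}
The matrix $\Gamma$ is block diagonal with independent blocks $\Gamma_\alpha$. They have mean zero, because $\E J(\xi)=\frac gm\Pi$ and $\E P^\perp=\frac{m-1}m\Pi$. They also satisfy $\|\Gamma_\alpha\|_1=2^{p-1}+1+|g|$.

\emph{Concentration.} Put $a^p=r(\kappa-\gamma/2)$. If $\|y\|_p>2(r\kappa)^{1/p}$, then $\|y-\xi\|_p>a$ for all $\xi$. Otherwise consider $\langle\Gamma,y\rangle=\sum_\alpha\langle\Gamma_\alpha,y_{\alpha\alpha}\rangle$. The terms are independent, centred, and bounded by the numbers $w_\alpha=\|\Gamma_\alpha\|_1\|y_{\alpha\alpha}\|_p$. Pinching gives $\sum_\alpha w_\alpha^p\le C_pr$. Let $\bar p=\min\{p,2\}$. Since $w^{\bar p}\le1+w^p$, also $\sum_\alpha w_\alpha^{\bar p}\le C_pr$. For $\lambda>0$ we get
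\[
\E e^{\lambda\langle\Gamma,y\rangle}\le\prod_\alpha\cosh(\lambda w_\alpha)\le\exp(C_p\,r\lambda^{\bar p}),
\]
because $\ln\cosh x\le\min\{x,x^2\}\le x^{\bar p}$ for $x\ge0$. By \eqref{eq:lin} and Markov's inequality with the best $\lambda$,
\[
\Prob(\|y-\xi\|_p<a)\le\Prob\Bigl(\langle\Gamma,y\rangle>\frac{r\gamma}{4p}\Bigr)\le\exp\bigl(-c\,r\gamma^{\max\{2,p'\}}\bigr),
\]
where $c>0$ depends only on $p$.

Choose $c_p$ so small that this bound is at most $q$ and $\eta\le\gamma/(2p\kappa)$. Then
\[
\delta^p\ge1-p\eta\ge1-\frac\gamma{2\kappa}>\Bigl(\frac ba\Bigr)^p,
\]
and Lemma~\ref{lem:hide} applies.
\end{proof}

\subsection{The nuclear norm}

For $p=1$ we use a matrix $Z$ with geometrically decaying singular values. Put
\[
t=\tfrac1{13},\qquad D=\diag(t^2,t^4,\ldots,t^{2m}).
\]
A \emph{bordering} of $D$ is a matrix with indices $0,\ldots,m$ whose submatrix on the indices $1,\ldots,m$ is $D$. If $A=U\Sigma V^\top$ is a compact singular value decomposition, we call $W(A)=UV^\top$ the polar factor of $A$.

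\begin{lemma}\label{lem:signs}
For every $\chi\in\{-1,1\}^m$ there is an invertible bordering $A^\chi$ of $D$ such that $1\le\|A^\chi\|_1\le2$ and
\[
\chi_i\,W(A^\chi)_{ii}\ge\tfrac12,\qquad i=1,\ldots,m .
\]
\end{lemma}
\begin{proof}
Put $\chi_0=\mu_0=1$, $\mu_j=\chi_1\cdots\chi_j$ and $g_j=\mu_j-\mu_{j-1}$ for $1\le j\le m$. Let $\mathbf 1$ be the vector of ones, and define
\[
M=\begin{pmatrix}1&-g^\top\\ \mathbf 1&I_m\end{pmatrix},\qquad\Delta=\diag(1,t,\ldots,t^m),\qquad A^\chi=\Delta M\Delta .
\]
This is a bordering of $D$.

Apply Gaussian elimination to $M$. After the indices $0,\ldots,j$ have been eliminated, the Schur complement is the restriction of $I+\mathbf 1g^\top/\mu_j$ to the remaining indices. This is clear for $j=0$. If it holds for $j-1$, the next pivot is $1+g_j/\mu_{j-1}=\chi_j$, and the induction step is the identity
\[
\frac{g_l}{\mu_{j-1}}-\frac{g_jg_l}{\mu_{j-1}\mu_j}=\frac{g_l}{\mu_j}.
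\]
Thus $M=L_0\diag(\chi_0,\ldots,\chi_m)R_0$, where $L_0$ is unit lower triangular, $R_0$ is unit upper triangular, and all their entries have modulus at most $2$. Consequently
\[
A^\chi=L\diag(\chi_jt^{2j})_{j=0}^m\,R,\qquad L=\Delta L_0\Delta^{-1},\quad R=\Delta^{-1}R_0\Delta .
\]
The entries on the $l$-th off-diagonal of $L$ and $R$ have modulus at most $2t^l$. So in the spectral norm $L$ and $R$ are within $2t/(1-t)=\frac16$ of $I$, and their inverses are within $\frac15$ of $I$. In particular,
\[
1=A^\chi_{00}\le\|A^\chi\|_1\le(\tfrac76)^2(1-t^2)^{-1}<2 .
\]

Fix $i\ge1$. Write $A^\chi=\chi_it^{2i}\,OH$, where $O=\chi_iW(A^\chi)$ is orthogonal and $H$ is symmetric positive definite. The four vectors
\[
x=R^{-1}e_i,\qquad u=Le_i,\qquad x'=R^\top e_i,\qquad u'=L^{-\top}e_i
\]
are within $\frac15$ of $e_i$. The triangular factorization gives $OHx=u$ and $HO^\top u'=x'$. Hence
\[
u^\top Ox=x^\top Hx>0,\qquad u'^\top Ox'=x'^\top H^{-1}x'>0 .
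\]
By the Cauchy--Schwarz inequality, the product of these two numbers is at least $(x^\top x')^2=1$. So one of them is at least $1$. Each differs from $O_{ii}$ by at most $\frac25+\frac1{25}<\frac12$. Therefore $O_{ii}\ge\frac12$.
\end{proof}

\begin{theorem}\label{thm:nuc}
Let $s\ge r$ and $1-\delta\le\eta:=e^{-6s/r-19}$. Then $(1,\delta,r,s)$ is $q$-hard in some size $n\le s+3r$, with $q=\exp(-r\eta^2)$.
\end{theorem}
\begin{proof}
Take $m=\lceil s/r\rceil+1$.

\emph{A random bordering whose polar factor has mean zero.} For unit coordinate vectors $e_i,e_j\in\R^m$ put
\[
A^{ij}=\begin{pmatrix}-e_i^\top\\ I_m\end{pmatrix}D\begin{pmatrix}-e_j&I_m\end{pmatrix}.
\]
This is a bordering of $D$ of rank $m$, and $\|A^{ij}\|_1\le2\|D\|_1<2$. In $\R^{m+1}$ its left kernel is spanned by $e_0+e_i$ and its right kernel by $e_0+e_j$.

Write $w(A)=(W(A)_{11},\ldots,W(A)_{mm})$. Let $\bar w\in[-1,1]^m$ be the mean of $w(A^{ij})$ over independent uniform $i$ and $j$. By Lemma~\ref{lem:signs},
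\[
\max_\chi\,c^\top w(A^\chi)\ge\tfrac12\sum_i|c_i|\qquad\text{for every }c\in\R^m .
\]
So the convex hull of the vectors $w(A^\chi)$ contains the cube $[-\frac12,\frac12]^m$. Fix a distribution of $\chi$ with $\E w(A^\chi)=-\bar w/2$.

Let $A'$ be $A^\chi$ with probability $\frac23$ and $A^{ij}$ with probability $\frac13$. Then $\E w(A')=0$. With further independent uniform signs $\omega,\omega',\omega_1,\ldots,\omega_m$, form
\[
\diag(\omega,\omega_1,\ldots,\omega_m)\;A'\,\diag(\omega',\omega_1,\ldots,\omega_m).
\]
This is again a bordering of $D$. Its polar factor is $W(A')$ multiplied by the same sign matrices. Averaging over the signs removes all entries of the polar factor except those listed in $w(A')$. So the polar factor has mean zero.

Let $A_1,\ldots,A_r$ be independent copies of this random bordering, and put
\[
A=\bigoplus_\alpha A_\alpha,\qquad Z=\bigoplus_\alpha\diag(0,D),\qquad\xi=Z-A .
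\]
Then $\xi$ is a nonzero direction. We have $\E\|Z-\xi\|_1=r\nu$, where $\nu=\E\|A_1\|_1\in[\frac23,2]$.

\emph{Mean distance to $y\in\Y_s$.} Let $P$ and $Q$ project onto the left and right kernels of $A$, and put $H=y-Z$. If $\|G\|_\infty\le1$, then $\|W(A)+PGQ\|_\infty\le1$. Pairing this matrix with $A+H=y-\xi$ and maximizing over $G$ gives
\[
\|y-\xi\|_1\ge\|A\|_1+\langle W(A),H\rangle+\|PHQ\|_1 .
\]
The middle term has mean zero. By Jensen's inequality,
\begin{equation}\label{eq:mean}
\E\|y-\xi\|_1\ge r\nu+\bigl\|\E[\Pi PHQ\Pi]\bigr\|_1 .
\end{equation}
The blocks $P_\alpha$ and $Q_\alpha$ vanish when $A_\alpha$ comes from some $A^\chi$. When it comes from $A^{ij}$,
\[
\Pi P_\alpha=\tfrac12e_i(e_i+\omega\omega_ie_0)^\top,\qquad Q_\alpha\Pi=\tfrac12(e_j+\omega'\omega_je_0)e_j^\top .
\]
Conditionally on this second case, the two matrices are independent and each has mean $\Pi/(2m)$. So block $(\alpha,\alpha')$ of $\E[\Pi PHQ\Pi]$ is $\Pi H_{\alpha\alpha'}\Pi/(4m^2)$, multiplied by $\frac19$ if $\alpha\ne\alpha'$ and by $\frac13$ if $\alpha=\alpha'$. Let $\mathcal D$ denote the block-diagonal part. We have shown that
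\[
\E[\Pi PHQ\Pi]=\frac B{36m^2},\qquad B=\Pi H\Pi+2\mathcal D(\Pi H\Pi).
\]
Since $\Pi H\Pi=B-\frac23\mathcal D(B)$, pinching gives $\|\Pi H\Pi\|_1\le\frac53\|B\|_1$.

On the other hand, $\Pi H\Pi=\Pi y\Pi-Z$, and $\Pi y\Pi$ has rank at most $s$. The matrix $Z$ has $mr\ge s+r$ singular values of size at least $t^{2m}$. By Weyl's inequality, $\|\Pi H\Pi\|_1\ge rt^{2m}$. Now \eqref{eq:mean} yields
\begin{equation}\label{eq:gap}
\E\|y-\xi\|_1\ge r(\nu+\gamma),\qquad\gamma=\frac{169^{-m}}{60m^2}.
\end{equation}

\emph{Concentration.} We use McDiarmid's inequality \cite{McD}. If a function of $r$ independent variables changes by at most $c$ when one variable is changed, then it exceeds its mean by $T$ with probability at most $\exp(-2T^2/(rc^2))$. The same bound holds for falling below the mean by $T$. Both $\|y-\xi\|_1$ and $\|Z-\xi\|_1$ satisfy the hypothesis with $c=4$. With
\[
b=r(\nu+\gamma/4),\qquad a=r(\nu+3\gamma/4),
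\]
the two probabilities in Lemma~\ref{lem:hide} are therefore at most $\exp(-r\gamma^2/128)$.

We have $m\le(3/2)^m$, so $169^mm^2\le e^{6m}$. Also $720<e^7$ and $m\le s/r+2$. Hence $\gamma/12\ge\eta$, and the two probabilities are at most $q$. Finally, $1-b/a>\gamma/6>1-\delta$ and $\|Z\|_1\le r/168\le b$. So Lemma~\ref{lem:hide} applies.
\end{proof}

\subsection{The spectral norm}

We return to the direction \eqref{eq:xi} and take $Z=\Pi$. The matrix $K-\diag(0,1)$ has eigenvalues $\pm\sqrt3$. So for every $m$ and every value of $\xi$,
\begin{equation}\label{eq:specnorms}
\|\xi\|_\infty=2,\qquad\|\Pi-\xi\|_\infty=\sqrt3 .
\end{equation}

\begin{lemma}\label{lem:spec}
Let $0<\zeta<1$ and $mr\ge8s/\zeta$. Then $\Prob(\|y-\xi\|_\infty<2-\zeta)\le e^{-r/8}$ for every $y\in\Y_s$.
\end{lemma}
\begin{proof}
By \eqref{eq:specnorms} we may assume that $\|y\|_\infty\le4$. Then the moduli of the diagonal entries of $\Pi y\Pi$ sum to at most $\|\Pi y\Pi\|_1\le4s$. Let $f_\alpha$ be the fraction of indices $i\in\{1,\ldots,m\}$ with $|(y_{\alpha\alpha})_{ii}|\le\zeta$. At most $4s/\zeta\le mr/2$ diagonal entries violate this inequality, so $\sum_\alpha f_\alpha\ge r/2$.

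Suppose that block $\alpha$ has chosen such an index $i$. Restrict $\xi_\alpha-y_{\alpha\alpha}$ to the coordinates $0$ and $i$. Multiply the first row by $\omega$ and the first column by $\omega'$. The average of the result over the four pairs of signs is $K-\diag(0,(y_{\alpha\alpha})_{ii})$, which has norm at least $2-\zeta$. So at least one pair of signs gives $\|\xi_\alpha-y_{\alpha\alpha}\|_\infty\ge2-\zeta$. The blocks are independent. Hence the probability in question is at most $\prod_\alpha(1-f_\alpha/4)\le e^{-r/8}$.
\end{proof}

\begin{theorem}\label{thm:spec}
Let $\delta>\sqrt3/2$. For all $s\ge r$ the parameters $(\infty,\delta,r,s)$ are $e^{-r/8}$-hard in some size $n\le Cs$, where $C$ depends only on $\delta$.
\end{theorem}
\begin{proof}
Choose $\zeta>0$ with $\delta(2-\zeta)>\sqrt3$, and let $m=\lceil8s/(\zeta r)\rceil$. By \eqref{eq:specnorms} and Lemma~\ref{lem:spec}, Lemma~\ref{lem:hide} applies with $a=2-\zeta$ and $b=\sqrt3$.
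\end{proof}

Below the threshold we chain several copies of this example. This shows that the factor $2/\sqrt3$ of Theorem~\ref{thm:ps} can be lost at every step, whatever the method.

\begin{theorem}\label{thm:rate}
Let $p=\infty$, $\delta\le\sqrt3/2$, $0<\lambda<2/\sqrt3$ and $s\ge r>N\ge1$. Put $r_0=\lfloor r/(N+1)\rfloor$. There is a size $n$ with the following property. For every method of working rank $s$ and every $\varepsilon>0$ there is a $\delta$-contraction with a fixed point of rank $r$ such that $0<\varepsilon_0\le\varepsilon$ and, with probability at least $1-(N+1)e^{-r_0/8}$,
\[
\varepsilon_k\ge\tfrac12(\lambda\delta)^k\varepsilon_0,\qquad k=0,\ldots,N .
\]
\end{theorem}
\begin{proof}
Choose $0<\zeta<\frac14$ with $\lambda(\sqrt3+\zeta)\le2-2\zeta$, and take $m\ge8s/(\zeta r_0)$. Split the $r$ blocks into groups $0,\ldots,N$, each with at least $r_0$ blocks. A superscript $(j)$ denotes the principal submatrix on group $j$. Let $\xi$ be given by \eqref{eq:xi}, and put
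\[
h_j=h(\lambda\delta)^j,\qquad X^{(j)}=X(h_j,\xi^{(j)}),\qquad Z^{(j)}=Y_0^{(j)}+h_j\Pi^{(j)},\qquad X_*=\bigoplus_jX^{(j)} .
\]
Take $h$ so small that the remainder in \eqref{eq:lift} has norm at most $\zeta h_j$ in group $j$, and $(2+\zeta)h\le\varepsilon$. By \eqref{eq:specnorms},
\[
0<\varepsilon_0\le(2+\zeta)h,\qquad0<\|Z^{(j)}-X^{(j)}\|_\infty\le(\sqrt3+\zeta)h_j .
\]
Let $d_0(Y)=0$ and $d_j(Y)=\max_{i<j}\|Y^{(i)}-X^{(i)}\|_\infty$ for $j\ge1$. Define
\[
\Phi(Y)=\bigoplus_{j=0}^N\Bigl[X^{(j)}+\min\Bigl\{1,\frac{\delta\,d_j(Y)}{\|Z^{(j)}-X^{(j)}\|_\infty}\Bigr\}\bigl(Z^{(j)}-X^{(j)}\bigr)\Bigr].
\]
Each summand is $\delta$-Lipschitz, and the spectral norm of a direct sum is the largest norm of a summand. So $\Phi$ is a $\delta$-contraction, and its fixed point is $X_*$.

Consider a modified run $\widetilde Y_0,\widetilde Y_1,\ldots$ of the method. At step $k$ it receives $\Phi(\widetilde Y_k)$ with the summands $j>k$ replaced by $Z^{(j)}$. Summand $j$ of $\Phi$ involves only $\xi^{(0)},\ldots,\xi^{(j)}$. By induction, $\widetilde Y_k$ depends only on the seed and on $\xi^{(0)},\ldots,\xi^{(k-1)}$. Apply Lemma~\ref{lem:spec} to group $k$ and the matrix $(\widetilde Y_k^{(k)}-Y_0^{(k)})/h_k$. With probability at least $1-(N+1)e^{-r_0/8}$ we obtain
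\[
\|\widetilde Y_k^{(k)}-X^{(k)}\|_\infty\ge(2-2\zeta)h_k,\qquad k=0,\ldots,N .
\]
On this event, for $j>k$,
\[
\delta\,d_j(\widetilde Y_k)\ge\delta(2-2\zeta)h_k\ge(\sqrt3+\zeta)h_{k+1}\ge\|Z^{(j)}-X^{(j)}\|_\infty .
\]
So the replacements change nothing, and the modified run is the true one. Hence $\varepsilon_k\ge(2-2\zeta)h_k\ge\frac12(\lambda\delta)^k\varepsilon_0$. As before, some fixed value of $\xi$ achieves the same probability over the seed.
\end{proof}

\subsection{Affine maps and small ranks}

The preceding bounds need nonlinear maps. An affine map can be evaluated at any matrix by combining $\lceil n/s\rceil+1$ evaluations on $\M_s$, so a general method can imitate the unprojected iteration. For a fixed truncation rule we need neither nonlinearity nor large $r$.

\begin{corollary}\label{cor:affine}
Let $r\ge1$, and let $p,\delta,s,n$ be as in Theorem~\ref{thm:p}, \ref{thm:nuc} or~\ref{thm:spec}. Let $\mathcal R:\R^{n\times n}\to\M_s$ be any map, and let $\varepsilon>0$. Then there is an affine $\delta$-contraction $\Phi$, with a fixed point $X_*$ of rank $r$ within $\varepsilon$ of $Y_0$, such that the iteration $Y_{k+1}=\mathcal R(\Phi(Y_k))$ has a stationary point $Y\ne X_*$. The same is true for the iteration \eqref{eq:ps}, with $Y=Y_0$.
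\end{corollary}
\begin{proof}
In each of the three examples, for every $y\in\Y_s$ some value of $\xi$ satisfies
\[
\delta\|y-\xi\|_p-\|Z-\xi\|_p\ge\delta a-b .
\]
For $p>1$ this holds because $q<1$ and $\|Z-\xi\|_p\le b$ for all $\xi$. For $p=1$ it holds in the mean, by \eqref{eq:gap}.

Take $\zeta$, $h$ and $Z_h$ from the proof of Lemma~\ref{lem:hide}. Put $Y=\mathcal R(Z_h)$, choose $\xi$ as above for $y=(Y-Y_0)/h$, and let $X_*=X(h,\xi)$. Then
\[
\delta\|Y-X_*\|_p\ge\|Z_h-X_*\|_p>0 .
\]
Let $\ell$ be a linear functional of norm $1/\|Y-X_*\|_p$ with $\ell(Y-X_*)=1$. The map
\[
\Phi(X)=X_*+\ell(X-X_*)\,(Z_h-X_*)
\]
is an affine $\delta$-contraction. It satisfies $\Phi(Y)=Z_h$, so $\mathcal R(\Phi(Y))=Y$. For \eqref{eq:ps} repeat the construction with $Y=Y_0$. Since $Z=\Pi Z\Pi$, we have $P=Q=Y_0$ in \eqref{eq:step}, and the next iterate is $Y_0Z_h=Y_0$.
\end{proof}

With $s=r$, this shows that for every $p\ne2$ and all $\delta$ close enough to one, the iteration \eqref{eq:ps} has no convergence radius that depends only on $\delta$ and $\sigma_r(X_*)$. It also shows that for $p\ne2$ no truncation rule improves on Theorem~\ref{thm:soft}, except in the constants (for $p=1$, including the constant in the exponent).

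\section{Related work}

The projector-splitting integrator is due to Lubich and Oseledets \cite{LO}. The fixed-point problem studied here, and the splitting of the error used in Theorem~\ref{thm:ps}, come from \cite{KO}. Our examples do not contradict the convergence theorem of that paper, which is proved in the Frobenius norm. Its counter-example has a false limit at a distance larger than $\sigma_r(X_*)$ from $X_*$. Ours can be placed arbitrarily close to $X_*$, so they are not caused by the curvature of the manifold.

The effect of a larger working rank has been studied closely in Euclidean geometry. Liu and Barber \cite{LB} characterize optimal thresholding operators under restricted strong convexity. They find that a rank ratio proportional to the condition number is needed for these operators. McRae and Zhang \cite{MZ} give the sharp rank-dependent threshold for the absence of spurious local minima. T.~Zhang \cite{TZ} proves global convergence of projected gradient descent up to that threshold. Bachmayr and Schneider \cite{BS} combine soft thresholding with contractions in a Hilbert norm. The interest of Theorem~\ref{thm:soft} lies in the case $p\ne2$. In Schatten norms, Luo, Han and Zhang \cite{LHZ} bound the error of the rank-$r$ truncated singular value decomposition by a constant multiple of the perturbation. Such bounds give convergence only for $\delta$ bounded away from one. We know of no earlier determination of the working rank for $p\ne2$.

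It is classical that a Euclidean projection can destroy a contraction in another norm. Tsitsiklis and Van Roy \cite{TVR} give an example from dynamic programming. The constant $2/\sqrt3$ is the norm of triangular truncation on $2\times2$ matrices \cite{Livshits}, so Theorem~\ref{thm:ps} only combines known facts. The new point is that memory, randomization and extra rank cannot improve it.

Several tools are borrowed. Hiding the solution from an algorithm, and revealing one part of it per step, are standard in oracle complexity \cite{NY}. That rational functions turn low-rank updates into low-rank updates is well known \cite{BVL}. The logarithm in Lemma~\ref{lem:pert}(b) is akin to the one in Kato's estimate for the operator absolute value \cite{Kato}. The last step of Lemma~\ref{lem:signs} is an entrywise relative of the perturbation bounds for polar factors in \cite{Li}.

\section{Conclusions and perspectives}

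Among the Schatten norms, only the Frobenius norm allows every contraction to be iterated locally at the rank of its fixed point. In the others a good starting point cannot replace extra rank. The necessary ratio $s/r$ grows logarithmically in $1/(1-\delta)$ for $p=1$, and as its power $p-1$ for the other finite $p\ne2$. For $p=\infty$ extra rank does not change the worst case, and projector splitting already has the best local rate.

Our bounds for finite $p$ match only up to constants, and the sharp constants remain open. Soft thresholding needs a partial singular value decomposition at each step. It would be useful to know whether a scheme as cheap as \eqref{eq:ps} works with the same order of rank. Further natural cases are the entrywise maximum norm and low-rank tensor formats.

\end{document}
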